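# Global Convergence Beyond the Landscape of Empirical Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

First order methods for non-convex M-estimators are usually analyzed by showing that the empirical loss has no spurious local minimum in a ball containing the iterates. We ask whether these methods stop working once that property fails, and we show that they do not. With Gaussian features and sample size $n$ proportional to the dimension $p$, the unconstrained batch gradient method, SVRG and SAGA converge linearly to the global optimum from distance $r$ as soon as $n\ge Cpr$. This holds for sigmoid classification and for Tukey regression with bounded noise. Sub-Gaussian noise costs a factor $\sqrt{\log r}$. In contrast, Tukey's loss has deep spurious local minima within distance $r$ even at sample sizes of order $pr\log r$. The iterates avoid these minima because no Lipschitz function of the data can find them. The main tool is a concentration bound for such functions that has neither a logarithmic factor nor any dependence on the Lipschitz constant.

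## 1 Introduction

Many non-convex statistical problems are solved to global optimality by plain gradient methods. The usual explanation is geometric: the population loss has a single stationary point, and uniform convergence passes this property to the empirical loss. We study the limits of this explanation for the M-estimator

$$\hat\theta=\arg\min_{\theta\in\mathbb R^p}R_n(\theta),\qquad R_n(\theta)=\frac1n\sum_{i=1}^n\ell(\langle\theta,x_i\rangle,y_i),$$

in the two examples of Mei, Bai and Montanari [1] and Qu, Li and Xu [2].

The first example is binary classification, with $\ell(z,y)=(y-\zeta(z))^2$ and $\zeta(z)=1/(1+e^{-z})$. The second is robust regression, with $\ell(z,y)=\rho(z-y)$ and Tukey's bisquare loss

$$\rho(t)=1-\big(1-(t/t_0)^2\big)_+^3 .$$

The convergence theorems of [1, 2] impose a constraint $\|\theta\|\le r$, and their constants deteriorate quickly with $r$. Qu, Li and Xu remark that the constraint was not needed in their experiments. The size of $r$ matters, however. A regression started at zero begins at distance $\|\theta^*\|$ from the true parameter $\theta^*$, so $r$ plays the role of a signal-to-noise ratio. This raises a question:

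> Remove the constraint and start at distance $r$ from $\theta^*$. Do the algorithms fail once $r$ is large enough for spurious local minima to appear?

They do not. Far from $\theta^*$, only about $n/r$ samples contribute appreciably to the gradient. A sphere of radius $r$ contains about $r^p$ unit cells, so when $n/r\ll p\log r$ some cell receives a misleading set of samples. We show that an estimator which depends on the data in a Lipschitz way cannot select such a cell. For it, the relevant comparison is between $n/r$ and $p$.

**Summary of contribution:** Let $n/p\to\alpha$.

- We prove a local concentration bound for Lipschitz estimators (Theorem 1). It takes the place of uniform convergence in the analysis.
- The three algorithms of [2] converge linearly to the exact global optimum from distance up to $c\alpha$, or $c\alpha/\sqrt{\log\alpha}$ in regression with sub-Gaussian noise (Theorems 2 and 3). The batch gradient complexity is $O\big(n(r^3+\log\frac1\varepsilon)\big)$.
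- For Tukey's loss, deep spurious local minima already occur at distance $C\alpha/\log\alpha$. No argument that excludes such minima can therefore reach our range. At distances much larger than $\alpha\log\alpha$, the batch method stalls (Theorem 4).

## Related work

Mei, Bai and Montanari [1] prove uniqueness of the local minimum in a ball when $n\ge C(r)p\log p$. For the sigmoid, the constants in [1, 2] depend exponentially on $r$. Montanari and Saeed [3] treat Gaussian features with $n/p\to\alpha$ by the Kac–Rice method and obtain a weak form of uniqueness. For Tukey's loss, the sufficient condition in their Theorem 3 requires $\alpha$ of order at least $r^6$. Distant spurious optima of redescending estimators are classical in one dimension [4].

Sarao Mannelli et al. [5] argued by methods of statistical physics that gradient flow can succeed in the presence of spurious minima in a spiked matrix-tensor model. Rigorous analyses of individual trajectories typically use leave-one-out arguments, as in phase retrieval [6].

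Our method comes instead from the theory of algorithmic barriers. Running a Lipschitz algorithm on a branching family of correlated inputs is the idea of Huang and Sellke [7], who later showed that stable local optima of spin glasses are hard to find [8]. Montanari and Zhou [9] study which projections of a Gaussian cloud can be found efficiently. Huang, Sellke and Sun have announced a characterization for Lipschitz algorithms in perceptron models, which we do not use. We combine branching with per-sample mutual information bounds [10] and chaining of information [11]. The new elements are the explicit bound at small scales and its use to prove that an algorithm succeeds.

## 2 Problem setup and Assumption

The samples are i.i.d. with $x_i\sim\mathcal N(0,I_p)$, and $n/p\to\alpha\in(1,\infty)$. "With high probability" means with probability tending to one as $n\to\infty$, with $\alpha$ and all radii fixed. We write $R=\mathbb ER_n$, and primes on $\ell$ denote derivatives in $z$. The letter $N$ denotes an independent standard normal variable.

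**Binary classification:**

**Assumption 1.** We have $y_i\in\{0,1\}$ and $\mathbb P(y_i=1\mid x_i)=\zeta(\langle\theta^*,x_i\rangle)$, where $\beta=\|\theta^*\|$ is fixed.

**Robust regression:** Let $\psi=\rho'$.

**Assumption 2.** We have $y_i=\langle\theta^*,x_i\rangle+\epsilon_i$. The noise is independent of $x_i$, and its law is fixed, symmetric, sub-Gaussian and not concentrated at zero. The function $g(z)=\mathbb E\psi(z+\epsilon)$ satisfies $g(z)\ge0$ for $z\ge0$, and $g'(0)>0$.

This covers the Gaussian mixtures used in [2], as well as uniform noise on $[-a,a]$ with $0<a<t_0$. Let $K_\alpha$ be the least $K\ge1$ with $\mathbb E|\epsilon|\mathbf 1\{|\epsilon|>K\}\le1/\alpha$. For large $\alpha$ we have $K_\alpha=O(\sqrt{\log\alpha})$, and $K_\alpha=O(1)$ if the noise is bounded. In classification we set $K_\alpha=1$.

Constants $c,C$ depend only on $\beta$, or on $t_0$ and the noise law. In particular they do not depend on $\alpha$, $r$ or the step size.

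After a rotation in classification and a translation in regression, we may assume $\theta^*=\beta e_1$, with $\beta=0$ and $y_i=\epsilon_i$ in regression. Write $x_i=(x_{i1},\bar x_i)$ and $\omega_i=(x_{i1},y_i)$. The matrix $\bar X$ with rows $\bar x_i$ is independent of the $\omega_i$. With high probability the full design satisfies $\|X\|_{op}\le3\sqrt n$, and then $R_n$ is $L_0$-smooth with $L_0=9\|\ell''\|_\infty$.

**Definition.** An estimator is *stable* if it coincides with high probability with a map $A(\omega_1,\dots,\omega_n,\bar X)$ that satisfies $\|A\|\le\Lambda$ and is $(\Lambda/\sqrt n)$-Lipschitz in $\bar X$ for the Frobenius norm. Here $\Lambda$ is any number independent of $n$.

## 3 Algorithm and Analysis

The batch gradient method is $\theta^{k+1}=\theta^k-\eta\nabla R_n(\theta^k)$. With $\ell_i(\theta)=\ell(\langle\theta,x_i\rangle,y_i)$, SVRG and SAGA use $\theta^{k+1}=\theta^k-\eta v^k$, where

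$$v^k=\frac1b\sum_{i\in I_k}\big(\nabla\ell_i(\theta^k)-\nabla\ell_i(\phi_i^k)\big)+\frac1n\sum_{i=1}^n\nabla\ell_i(\phi_i^k).$$

Here $I_k$ consists of $b\le n$ independent uniform indices, and $\phi_i^0=\theta^0$. SVRG resets every $\phi_i$ to the current iterate once in $m$ steps, with $n/b\le m\le3n/b$. SAGA sets $\phi_j^{k+1}=\theta^k$ for $b$ further independent uniform indices $j$.

There is no projection and no restart. The point $\theta^0$ is deterministic. A start that is independent of the data is handled by conditioning.

### 3.1 Theoretical results

We begin with the concentration bound. For a function $f(y,z)$, put $f_\tau(y,z)=\mathbb Ef(y,z+\tau N)$ and

$$\hat E_\theta f=\frac1n\sum_{i=1}^nf(y_i,\langle\theta,x_i\rangle),\qquad E_\theta f=\mathbb E_{x,y}f(y,\langle\theta,x\rangle),$$

where $(x,y)$ is a fresh sample.

**Theorem 1 (Concentration at stable estimators).** *Suppose Assumption 1 or 2 holds. Let $f\ge0$ be bounded and continuous, with $\int f(y,z)\,dz\le M$ for all $y$. For every $\tau>0$ and every stable estimator $\theta$, with high probability*

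$$\Big|\sqrt{\hat E_\theta f_\tau}-\sqrt{E_\theta f_\tau}\Big|\le5\sqrt{\frac{M}{\alpha\tau}}.$$

The right side involves neither $\|\theta\|$ nor $\Lambda$. This is essential, because our bound on $\Lambda$ for the $k$-th iterate is exponential in $k$. In our applications $E_\theta f_\tau$ is of order $1/\|\theta\|$, so the relative error is small whenever $M\|\theta\|\ll\alpha\tau$.

**Theorem 2 (Binary classification).** *Suppose Assumption 1 holds. There are $c,C>0$ such that the following is true whenever $\|\theta^0-\theta^*\|\le r$ and $1\le r\le c\alpha$.*

- *With high probability, $R_n$ has a unique global minimizer $\hat\theta$ on $\mathbb R^p$.*
- *Run the batch gradient method with a fixed $\eta\in(0,1/L_0]$. With high probability, for all $\varepsilon\in(0,1)$,*
$$\|\theta^k-\hat\theta\|\le\varepsilon\qquad\text{for every } k\ge\frac C\eta\Big(r^3+\log\frac1\varepsilon\Big).$$
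- *Run SVRG or SAGA with $\eta n/b\to0$, and fix $\delta\in(0,1)$. With probability at least $1-\delta-o(1)$, the same conclusion holds with $\log\frac1{\delta\varepsilon}$ in place of $\log\frac1\varepsilon$.*

**Theorem 3 (Robust regression).** *Suppose Assumption 2 holds. Then the conclusions of Theorem 2 hold whenever $\|\theta^0-\theta^*\|\le r$ and $1\le r\le c\alpha/K_\alpha$.*

We add two remarks.

- In terms of sample size, $n\ge Cpr$ suffices for classification and for bounded noise. For sub-Gaussian noise and $r\ge2$, $n\ge Cpr\sqrt{\log r}$ suffices.
- A single loss has smoothness $L\asymp p$. The step and batch sizes of [2] have $b/\eta\asymp n^{2/3}L$, so they satisfy $\eta n/b\to0$. They give gradient complexity $O\big(n^{2/3}L(r^3+\log\frac1{\delta\varepsilon})\big)$.

The last theorem places this range between two obstructions.

**Theorem 4 (Spurious minima and stalling).** *Suppose Assumption 2 holds. There is $C>0$ with the following properties.*

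*(a) Let $C\alpha/\log\alpha\le\varrho\le\alpha$. With high probability, $R_n$ has a non-global local minimizer $\theta^\dagger$ with*

$$\frac\varrho2<\|\theta^\dagger-\theta^*\|<2\varrho,\qquad R_n(\theta^\dagger)\le\inf_{\|\theta-\theta^*\|\ge\varrho/2}R(\theta)-\frac1{3\varrho}.$$

*On the boundary of a compact neighborhood of $\theta^\dagger$ we have $R_n\ge R_n(\theta^\dagger)+1/(3\varrho)$.*

*(b) Let $\|\theta^0-\theta^*\|=r$, $\eta\le1/L_0$ and $T\ge3$. The batch gradient method satisfies*

$$\mathbb P\Big(\max_{k\le T}\|\theta^k-\theta^0\|>1\Big)\le\frac{C\alpha\log T}{r}+o(1).$$

Take $r=c\alpha/K_\alpha$ with $\alpha$ large. The iterates then cross many shells that contain spurious minima. These minima have smaller loss than the starting point, so they are not excluded by the initial loss value. By (b), convergence in a number of iterations polynomial in $r$ fails once $r\gg\alpha\log\alpha$.

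## 4 Roadmap of the proof

We divide $\mathbb R^p$ into a ball of constant radius and its complement. Inside the ball we use uniform convergence, as in [1, 2]. Outside it, the population loss satisfies $\langle\nabla R(\theta),\theta\rangle\ge c/\|\theta\|$. Theorem 4(a) shows that this inequality cannot be transferred to $R_n$ uniformly. However, only a bounded number of batch iterates lie outside the ball, and each is stable. Theorem 1 transfers the inequality at those points.

To prove Theorem 1, we reveal the design along a Brownian motion and follow the conditional mean of the estimator through dyadic scales. Passing to the next scale reveals $O(p)$ nats about the data. The information accumulated over all coarser scales is what produces $\log r$ in a uniform bound.

To remove this accumulation, we continue the Brownian motion in $k$ independent ways. Stability makes the $k$ increments of the estimator nearly orthogonal. The accumulated information is then shared among $k$ branches, and its contribution vanishes as $k\to\infty$. The remaining errors form a geometric series.

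## 5 Conclusion and future work

For Tukey regression, the region of global convergence is larger than the region with a benign landscape, by a factor that diverges with $n/p$. The reason is that the spurious minima are hard to find.

Our results are asymptotic, with $\alpha$ and $r$ fixed, and they use isotropic Gaussian features. We have not closed the gap between convergence at $c\alpha/K_\alpha$ and stalling beyond $\alpha\log\alpha$. We expect the true order to be $\alpha$. It would also be useful to treat SVRG and SAGA with $\eta n/b$ of constant order.

# Appendix

We use the standard concentration inequalities of [13, 14], and in particular the following facts.

- **(F1)** A $\lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\lambda^2$.
- **(F2)** Let $G$ be an $a\times a'$ standard Gaussian matrix. With probability at least $1-2e^{-u^2/2}$, its singular values lie between $|\sqrt a-\sqrt{a'}|-u$ and $\sqrt a+\sqrt{a'}+u$. For diagonal $D$, $\mathbb E\|DG\|_{op}^2\le C(\|D\|_F^2+a'\|D\|_{op}^2)$.
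- **(F3)** Consider $[0,1]$-valued functions whose superlevel sets have VC dimension $O(p)$. The expected uniform deviation of their empirical means over $n$ samples is $O(\sqrt{p/n})$. This applies to both losses.
- **(F4)** The divergence $\mathrm{KL}$ is jointly convex and jointly weakly lower semicontinuous, decreases under measurable maps, and dominates $\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. By the triangle inequality in $L^2$, every bounded $h\ge0$ therefore satisfies

$$\Big|\Big(\int h\,d\nu\Big)^{1/2}-\Big(\int h\,d\nu'\Big)^{1/2}\Big|\le\sqrt{\|h\|_\infty\,\mathrm{KL}(\nu\|\nu')}.\tag{1}$$

## A Concentration at stable estimators

The law of $\omega_i$ does not depend on $p$, so we realize the $\omega_i$ as one i.i.d. sequence. Almost surely its empirical law converges weakly and $n^{-1}\sum_ix_{i1}^2\to1$. We fix such a sequence and work conditionally on it throughout this section.

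Write the stable map as $A=(A_1,\bar A)$ and put $d=p-1$. Let $(X_t)_{0\le t\le1}$ be an $n\times d$ matrix of independent Brownian motions with $X_1=\bar X$. Denote its rows by $X_t(i)$. Let $I$ be an independent uniform index, and define

$$a_t=\mathbb E[\bar A\mid X_t],\qquad q(t)=\mathbb E\|a_t\|^2,\qquad V(t)=tq(t),\qquad Z(t)=\langle a_t,X_t(I)\rangle .$$

The process $a_t$ is a bounded martingale and is $(\Lambda/\sqrt n)$-Lipschitz in $X_t$. The function $V$ is continuous and nondecreasing, with $V(0)=0$. The variables $Z(t)$ are tight, since $\mathbb EZ(t)^2\le\Lambda^2\,\mathbb E\|X_t\|_{op}^2/n=O(1)$.

The first lemma bounds the cost of one scale, independently of all earlier scales.

**Lemma 1.** *Let $0\le t<t'\le1$ depend on $n$. Suppose that along a subsequence $V(t)\to V_-$, $V(t')\to V_+$, and $(\omega_I,Z(t),Z(t'))$ converges in law to $(\omega,Z_-,Z_+)$. Then for every $\sigma>0$,*

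$$\mathrm{KL}\Big(\mathrm{Law}(\omega,Z_++\sigma N)\,\Big\|\,\mathrm{Law}\big(\omega,Z_-+\sqrt{V_+-V_-+\sigma^2}\,N\big)\Big)\le\frac{V_+-V_-}{2\alpha\sigma^2}.$$

*Proof.* We may assume $t\to t_-$ and $t'\to t_+$. Fix $k\ge1$ and $\delta>0$.

*Branching.* Given $X_t$, draw $k$ independent continuations $X^1_{t'},\dots,X^k_{t'}$. Let $a^1,\dots,a^k$ be the corresponding values of $a_{t'}$. The matrix $\mathbf X=(X_t,X^1_{t'},\dots,X^k_{t'})$ has i.i.d. rows $\mathbf X(i)$. With independent $\xi_0,\dots,\xi_k\sim\mathcal N(0,I_d/d)$, set

$$w_0=a_t+\delta\xi_0,\qquad w_l=a^l-a_t+\frac{\sigma}{\sqrt{t'}}\,\xi_l\quad(1\le l\le k).$$

The tuple $W=(w_0,\dots,w_k)$ is a function of $\mathbf X$ plus Gaussian noise. Comparing its conditional law with the law of the noise alone bounds the mutual information:

$$\mathsf I(W;\mathbf X)\le\frac d2\Big(\frac{\Lambda^2}{\delta^2}+\frac{k\,t'(q(t')-q(t))}{\sigma^2}\Big)\le\frac d2\Big(\frac{\Lambda^2}{\delta^2}+\frac{k(V(t')-V(t))}{\sigma^2}\Big).\tag{2}$$

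*Passing to one row.* Put

$$U_0=\langle w_0,X_t(I)\rangle,\qquad U_l=\langle w_0+w_l,X^l_{t'}(I)\rangle .$$

Let $\nu_n$ be the law of $(\omega_I,U_0,\dots,U_k)$. Let $\nu_n^\circ$ be the same law with $W$ replaced by an independent copy. Independence of the rows gives $\sum_i\mathsf I(W;\mathbf X(i))\le\mathsf I(W;\mathbf X)$. By (F4),

$$\mathrm{KL}(\nu_n\|\nu_n^\circ)\le\mathsf I(W;\mathbf X)/n.\tag{3}$$

*The reference law.* By the martingale property, the inner products $\|a_t\|^2$, $\langle a_t,a^l\rangle$ and $\langle a^l,a^{l'}\rangle$ with $l\ne l'$ all have mean $q(t)$. Also $\|a^l\|^2$ has mean $q(t')$. By stability and (F1), each has variance $O(1/n)$.

Under $\nu_n^\circ$ and given the copy of $W$, the vector $(U_0,\dots,U_k)$ is centered Gaussian. The variance of $U_0$ and all off-diagonal covariances tend in probability to $V_-+t_-\delta^2$. The remaining variances tend to $V_++t_+\delta^2+\sigma^2$. Hence $\nu_n^\circ$ converges to a law $\nu^\circ$ under which the differences $U_l-U_0$ are i.i.d. $\mathcal N(0,\varsigma^2)$ and independent of $(\omega,U_0)$, where

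$$\varsigma^2=V_+-V_-+\sigma^2+(t_+-t_-)\delta^2 .$$

*The true law.* Given the data and $I$, the terms involving the $\xi$'s are Gaussian, and their covariances have deterministic limits. Thus for each $l\ge1$, the triple $(\omega_I,U_0,U_l)$ converges in law to

$$\big(\omega,\ Z_-+\delta\mathsf B_{t_-},\ Z_++\delta\mathsf B_{t_+}+\sigma N\big),$$

where $\mathsf B$ is an independent scalar Brownian motion. This limit depends on neither $l$ nor $k$. In particular, $(\nu_n)$ is tight.

*Conclusion.* Let $\nu$ be a subsequential limit of $\nu_n$. Condition on $(\omega,U_0)$ and use the superadditivity of divergence from a product measure. With laws taken under $\nu$, (2), (3) and (F4) give

$$k\,\mathrm{KL}\big(\mathrm{Law}(\omega,U_1)\,\|\,\mathrm{Law}(\omega,U_0+\varsigma N)\big)\le\mathrm{KL}(\nu\|\nu^\circ)\le\frac1{2\alpha}\Big(\frac{\Lambda^2}{\delta^2}+\frac{k(V_+-V_-)}{\sigma^2}\Big).$$

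Divide by $k$ and let $k\to\infty$. Then let $\delta\to0$, using lower semicontinuity. ∎

**Proof of Theorem 1.** It suffices to show that every subsequence has a further subsequence along which the claim holds. Let $s_n^2=V(1)$. We may assume $s_n\to s$ and $\mathbb EA_1\to m_1$. By (F1), $A_1\to m_1$ and $\|\bar A\|\to s$ in probability.

Let $J\ge0$ be the least integer with $2^J\tau^2\ge s_n^2+\tau^2$. It is bounded, so we may assume it is constant. For $j<J$, put $\tau_j^2=2^j\tau^2$ and choose $t_j$ with

$$V(t_j)=s_n^2+\tau^2-\tau_j^2,$$

taking $t_j=1$ for $j=0$. Put $t_J=0$ and $\tau_J^2=s^2+\tau^2$. If $J=0$, then $\bar A=0$ and there are no intermediate scales. We may assume that $(\omega_I,(Z(t_j))_{j\le J})$ converges in law to $(\omega,(Z_j)_{j\le J})$, where $Z_J=0$. Define

$$u_j=\mathbb Ef(y,m_1x_1+Z_j+\tau_jN),\qquad\omega=(x_1,y).$$

Then $E_Af_\tau\to u_J$ in probability, and $\mathbb E\hat E_Af_\tau\to u_0$.

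We claim that $\hat E_Af_\tau$ concentrates around its mean. The function $f_\tau$ is bounded and Lipschitz in $z$. Replace $\bar X$ by its Frobenius projection onto the convex set $\{\|\cdot\|_{op}\le3\sqrt n\}$. This changes nothing with high probability, and it makes $\hat E_Af_\tau$ an $O(n^{-1/2})$-Lipschitz function of $\bar X$. By (F1), $\hat E_Af_\tau\to u_0$ in probability.

For $j<J$, apply Lemma 1 with $t=t_{j+1}$, $t'=t_j$ and $\sigma^2=\tau_j^2/2$. Here $V_+-V_-=\tau_{j+1}^2-\tau_j^2\le\tau_j^2$, so the divergence is at most $1/\alpha$. The function $h(\omega,z)=f_\sigma(y,m_1x_1+z)$ has means $u_j$ and $u_{j+1}$ under the two laws. Moreover $0\le h\le M/(\sqrt\pi\,\tau_j)$. Summing (1) over $j$ gives

$$|\sqrt{u_0}-\sqrt{u_J}|\le\pi^{-1/4}\sqrt{\frac M{\alpha\tau}}\sum_{j\ge0}2^{-j/4}\le4.8\sqrt{\frac M{\alpha\tau}}.\qquad∎$$

## B Binary classification and robust regression

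We treat the two models together and begin with the population loss.

**Lemma 2.** *There are constants $\mu_0,c_0>0$ and $r_0\ge1$ such that:*

1. *$\nabla^2R(\theta^*)\succeq3\mu_0I$;*
2. *$\langle\nabla R(\theta),\theta-\theta^*\rangle$ is positive for $\theta\ne\theta^*$, and is bounded away from zero, uniformly in $p$, on every compact annulus around $\theta^*$;*
3. *$\langle\nabla R(\theta),\theta\rangle\ge2c_0/\|\theta\|$ for $\|\theta\|\ge r_0$.*

*Proof.* Let $z=\langle\theta,x\rangle$, $z^*=\langle\theta^*,x\rangle$ and $s=\|\theta\|$.

In regression, $\nabla^2R(0)=g'(0)I$ and $\langle\nabla R(\theta),\theta\rangle=\mathbb E[zg(z)]$. The integrand is nonnegative, and it is positive for small $z\ne0$. All three claims follow.

In classification, $\nabla^2R(\theta^*)=2\mathbb E[\zeta'(\beta x_1)^2xx^\top]$ is diagonal, with positive entries that do not depend on $p$. The quantity in claim 2 equals

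$$2\mathbb E\big[(\zeta(z)-\zeta(z^*))\zeta'(z)(z-z^*)\big].$$

It is positive for $\theta\neq\theta^*$ and is a continuous function of $(\theta_1,s)$.

For claim 3, write $z^*=\lambda z+\beta'N$ with $|\lambda|\le\beta/s$. By symmetry of the sigmoid, $|\mathbb E[y\mid z]-\frac12|\le\beta|z|/s$. Hence

$$\langle\nabla R(\theta),\theta\rangle=2\mathbb E\big[(\zeta(z)-\tfrac12)\zeta'(z)z\big]+O(s^{-2}),$$

and the first term is at least $c/s$ for $s\ge1$. ∎

The next lemma is the landscape argument of [1] on a ball of constant radius. We include a proof because we need it with $n$ proportional to $p$. Put $r_1^2=(r_0+\beta)^2+2/L_0$.

**Lemma 3.** *There are constants $\delta_0\in(0,1)$, $c>0$ and $\alpha_0$ such that for $\alpha\ge\alpha_0$, with high probability:*

1. *$\nabla^2R_n\succeq\mu_0I$ on $B^p(\theta^*,\delta_0)$;*
2. *$\langle\nabla R_n(\theta),\theta-\theta^*\rangle\ge c$ whenever $\delta_0/8\le\|\theta-\theta^*\|\le r_1$;*
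3. *$R_n$ has a unique global minimizer $\hat\theta$, and $\|\hat\theta-\theta^*\|\le\delta_0/8$.*

*Proof.* Since $\ell''$ is bounded, Bernstein's inequality on a $1/4$-net of the sphere gives $\|\nabla^2R_n(\theta^*)-\nabla^2R(\theta^*)\|_{op}\le C/\sqrt\alpha$.

If $\|\theta-\theta^*\|\le\delta_0$, at most $9\delta_0n$ indices have $|\langle\theta-\theta^*,x_i\rangle|>\sqrt{\delta_0}$. By (F2) and a union bound, every set $S$ of that size satisfies $\|X_S\|_{op}^2/n\le C(\alpha^{-1}+\delta_0\log(1/\delta_0))$. As $\ell''$ is bounded and Lipschitz,

$$\|\nabla^2R_n(\theta)-\nabla^2R_n(\theta^*)\|_{op}\le C\big(\sqrt{\delta_0}+\alpha^{-1}+\delta_0\log(1/\delta_0)\big).$$

Claim 1 follows for small $\delta_0$ and large $\alpha_0$.

Let $z_i^*=\langle\theta^*,x_i\rangle$. The function $u\mapsto u\,\ell'(z_i^*+u,y_i)$ vanishes at zero. Its supremum norm and Lipschitz constant are at most $C(1+|z_i^*|+|y_i|)$. Symmetrization and contraction give

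$$\mathbb E\sup_{\|\theta-\theta^*\|\le r_1}|\langle\nabla R_n(\theta)-\nabla R(\theta),\theta-\theta^*\rangle|\le C\sqrt{p/n}.$$

The supremum has variance $O(1/n)$ by the Efron–Stein inequality. Claim 2 now follows from Lemma 2.

Finally, integrating claim 2 of Lemma 2 along rays gives $R\ge R(\theta^*)+c$ outside $B^p(\theta^*,\delta_0/8)$. By (F3) and bounded differences, $\sup_{\mathbb R^p}|R_n-R|\le C/\sqrt\alpha$ with high probability. So the global minimum is attained inside that ball, where $R_n$ is strongly convex. ∎

We now apply Theorem 1 outside the ball.

**Lemma 4.** *There is $c_1>0$ such that every stable estimator $\theta$ satisfies, with high probability,*

$$r_0\le\|\theta\|\le\frac{c_1\alpha}{K_\alpha}\quad\Longrightarrow\quad\langle\nabla R_n(\theta),\theta\rangle\ge\frac{c_0}{\|\theta\|}.$$

*Proof.* Write $s=\|\theta\|$ and $K=K_\alpha$. Let $\bar y=y$ in regression and $\bar y=0$ in classification. Choose a continuous cutoff $\chi(y)\in[0,1]$ that equals $1$ for $|\bar y|\le K$ and $0$ for $|\bar y|\ge2K$. Define

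$$h(y,z)=\chi(y)\,z\,\ell'(z,y),\qquad H(y,z)=\chi(y)(1+|\bar y|)e^{-|z-\bar y|/2}.$$

In both models $|h|+|\partial_zh|\le CH$. Shifting $z$ by $u$ changes $H$ by a factor of at most $e^{|u|/2}$. Hence, for $\tau\le1$,

$$|h-h_\tau|\le C\tau H\le C'\tau H_\tau.\tag{4}$$

Let $f$ be $H$, or the positive or negative part of $h$. Then $\int f\,dz\le CK$. Also $E_\theta f_\tau\le C/s$, because $\langle\theta,x\rangle$ has density at most $1/s$ and is independent of $\bar y$. If $K/\alpha\le c_1/s$ and $c_1\le\tau$, Theorem 1 gives

$$|\hat E_\theta f_\tau-E_\theta f_\tau|\le C\sqrt{\frac K{\alpha\tau s}}+\frac{CK}{\alpha\tau}\le\frac{C'}s\sqrt{\frac{c_1}\tau}.$$

Together with (4), this yields $|\hat E_\theta h-E_\theta h|\le C(\tau+\sqrt{c_1/\tau})/s$.

The part of $z\ell'$ removed by the cutoff is at most $C|\bar y|\mathbf 1\{|\bar y|>K\}$ in absolute value. By the definition of $K$ and the law of large numbers, its population and empirical means are at most $C/\alpha\le Cc_1/s$. Therefore

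$$|\langle\nabla R_n(\theta)-\nabla R(\theta),\theta\rangle|\le\frac Cs\big(\tau+\sqrt{c_1/\tau}+c_1\big).$$

Choose $\tau$ and then $c_1$ so that the right side is at most $c_0/s$, and apply Lemma 2. ∎

**Proof of Theorems 2 and 3.** If $c$ is small, the hypothesis forces $\alpha\ge\alpha_0$. Lemma 3 then gives the first assertion.

*Batch gradient method.* For fixed $k$, the iterate $\theta^k$ is stable. To see this, project $\bar X$ as in Appendix A, and output zero if the first column of $X$ has norm above $2\sqrt n$. Neither change has any effect with high probability. On $\{\|X\|_{op}\le5\sqrt n\}$, the gradient $n^{-1}X^\top\ell'(X\theta,y)$ is bounded by $C$. It is $C$-Lipschitz in $\theta$ and $C(1+\|\theta\|)/\sqrt n$-Lipschitz in $X$. Stability follows by induction on $k$.

For $\eta\le1/L_0$, smoothness gives $R_n(\theta^{k+1})\le R_n(\theta^k)-\frac\eta2\|\nabla R_n(\theta^k)\|^2$. So for any center $a$, the potential $\Psi_a(\theta)=\|\theta-a\|^2+2\eta R_n(\theta)$ satisfies

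$$\Psi_a(\theta^{k+1})\le\Psi_a(\theta^k)-2\eta\langle\nabla R_n(\theta^k),\theta^k-a\rangle.\tag{5}$$

Let $\bar r^2=(r+\beta)^2+2/L_0$. Then $\Psi_0(\theta^0)\le\bar r^2$, and $\bar r\le Cr\le c_1\alpha/K_\alpha$ if $c$ is small. Apply Lemma 4 to the first $\lceil\bar r^3/(c_0\eta)\rceil+1$ iterates. Their number does not depend on $n$.

As long as $\|\theta^k\|\ge r_0$, induction with (5) shows that $\|\theta^k\|\le\bar r$ and that $\Psi_0$ drops by at least $2\eta c_0/\bar r$ per step. Since $\Psi_0\ge0$, the iterates enter $B^p(0,r_0)$ within $Cr^3/\eta$ steps.

At that time $\Psi_{\theta^*}\le r_1^2$. The same argument with claim 2 of Lemma 3 brings the iterates into $B^p(\theta^*,\delta_0/8)$ within $C/\eta$ further steps. They then lie in $\mathcal B=B^p(\hat\theta,\delta_0/2)$. On $\mathcal B$ we have $\mu_0I\preceq\nabla^2R_n\preceq L_0I$, so each step multiplies the distance to $\hat\theta$ by at most $1-\eta\mu_0$.

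*SVRG and SAGA.* Put $\gamma=\eta n/b$, so that $\gamma\to0$ and $\eta\to0$. Condition on a sample satisfying the events above and $\max_i\|x_i\|^2\le2n$. Define

$$\Delta_k=\|\theta^k-\hat\theta\|^2,\qquad H_k=\frac1n\sum_i\big(\ell'(\langle\phi_i^k,x_i\rangle,y_i)-\ell'(\langle\hat\theta,x_i\rangle,y_i)\big)^2 .$$

Note that $H_k\le C$. The estimator $v^k$ is unbiased, and

$$\mathbb E_k\|v^k-\nabla R_n(\theta^k)\|^2\le\frac{C_2n}b\min\{1,\Delta_k+H_k\}.\tag{6}$$

Fix a time $T$. By (6) and Doob's inequality, the accumulated noise $\eta\sum_{j<k}(v^j-\nabla R_n(\theta^j))$ has expected squared maximum $O(T\gamma)$ over $k\le2T/\eta$. Since $\nabla R_n$ is bounded and Lipschitz, Gronwall's inequality shows that these iterates stay within $o(1)$ of the gradient flow, in probability.

The batch method with a small fixed step $\eta'$ stays within $Ce^{CT}\eta'$ of the same flow, and the constants in its guarantee do not depend on $\eta'$. Take $T=C(r^3+\log(1/\delta))$ and then $\eta'$ small. It follows that with high probability $\Delta_{k_0}\le\delta\delta_0^2/8$ at an index $k_0$ with $\eta k_0=T+o(1)$. For SVRG we take $k_0$ at the start of an epoch, which is possible because $\eta m\le3\gamma$.

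While $\theta^k\in\mathcal B$, (6) gives

$$\mathbb E_k\Delta_{k+1}\le(1-\eta\mu_0)\Delta_k+C_2\eta\gamma(\Delta_k+H_k).$$

In SAGA each entry is refreshed with probability $\pi_0\ge b/(2n)$, so $\mathbb E_kH_{k+1}\le(1-\pi_0)H_k+C\pi_0\Delta_k$. Set $\Phi_k=\Delta_k+(2C_2\eta\gamma/\pi_0)H_k$. In SVRG set $\Phi_k=\Delta_k+2C_2\eta\gamma m_kH_k$, where $m_k$ is the number of steps left in the epoch.

In both cases $\Phi_k=\Delta_k+O(\gamma^2)$. For large $n$, one step multiplies $\Phi_k$ by at most $1-\eta\mu_0/2$ in conditional expectation. A new SVRG snapshot multiplies it by at most $1+C\eta\gamma m\le e^{\eta\mu_0m/4}$.

Thus, up to and including the exit from $\mathcal B$, the process $e^{\eta\mu_0(k-k_0)/4}\Phi_k$ is dominated by a nonnegative supermartingale started at $\Phi_{k_0}\le\delta\delta_0^2/4$. By Ville's inequality, it stays below $\delta_0^2/4$ with probability at least $1-\delta$. On that event there is no exit, and $\Delta_k\le e^{-\eta\mu_0(k-k_0)/4}$ for all $k\ge k_0$. ∎

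## C Spurious minima and stalling in robust regression

Recall that $\theta^*=0$.

**Proof of Theorem 4(a).** We plant a minimum in a fixed direction, remove the planting by a second moment bound, and raise the probability by concentration. The last step follows Frieze [12]. If $C$ is large, the hypothesis forces both $\alpha$ and $\varrho$ to be large.

Let $F=n(1-R_n)$. For a unit vector $v$, define

$$\mathcal C_v=\{t\varrho v+w:\ |t-1|\le\tfrac12,\ w\perp v,\ \|w\|\le1\},$$

$$D_v=F(\varrho v)-\max\Big\{\max_{\partial\mathcal C_v}F,\ \frac{2t_0n}\varrho\Big\},\qquad D=\sup_vD_v .$$

It suffices to show that $D>n/(3\varrho)$ with high probability. Indeed $1-R(\theta)\le t_0/\|\theta\|$, so a minimizer of $R_n$ on a suitable $\mathcal C_v$ then has all the stated properties. It is not global, by Lemma 3.

*Planting.* Fix $v$. Put $e_i=\varrho\langle v,x_i\rangle-\epsilon_i$, and let $\xi_i$ be the component of $x_i$ orthogonal to $v$. Let $\delta\in(0,1)$ and $\Gamma\ge1$ be constants to be chosen. Put $\pi_1=\mathbb P(|e_i|\le\delta)$ and $\bar\pi=2\delta/(\sqrt{2\pi}\varrho)$. The bounds $1-u\le e^{-u}\le1$ give

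$$\bar\pi(1-C/\varrho^2)\le\pi_1\le\bar\pi.\tag{7}$$

Let $Q_v$ be the law with density

$$Y_v=\prod_{i=1}^n\frac{1+(\Gamma/\delta)\mathbf 1\{|e_i|\le\delta\}}{1+(\Gamma/\delta)\pi_1}.$$

Under $Q_v$, each row is independently either ordinary or *planted*, meaning conditioned on $|e_i|\le\delta$. For large $\varrho$, the number $n_1$ of planted rows is at least $\Gamma n/(3\varrho)$ with high probability. The $\xi_i$ remain independent standard Gaussians. At $t\varrho v+w$, the $i$-th residual is $te_i+(t-1)\epsilon_i+\langle w,\xi_i\rangle$.

On $\mathcal C_v$, a row contributes to $F$ only if $|e_i|\le2t_0+|\epsilon_i|+2|\langle w,\xi_i\rangle|$. Its contribution is therefore at most

$$C\,\frac{1+\epsilon_i^2+\langle w,\xi_i\rangle^2}{1+e_i^2}.$$

Sum this over the ordinary rows and take the supremum over $w$. By (F2) with diagonal entries $(1+e_i^2)^{-1/2}$, the expectation is at most $C(n/\varrho+p)$. Since $\varrho\le\alpha$, the ordinary rows contribute at most $C_3n/\varrho$ on all of $\mathcal C_v$ with probability at least $0.9$. The constant $C_3$ does not depend on $\delta$ or $\Gamma$.

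For the planted rows, let

$$\kappa=\min\{\mathbb E\rho(u\epsilon+u'N):\ \max(2|u|,|u'|)=1\}>0 .$$

By (7), their noise law is within $C/\varrho^2$ of the original law in total variation. Dropping $te_i$ from a planted residual changes the loss by at most $C\delta$. By (F3) and $n_1\ge\Gamma p/4$, with probability at least $0.9$ their average loss everywhere on $\partial\mathcal C_v$ is at least

$$\kappa-C(\delta+\varrho^{-2}+\Gamma^{-1/2}).$$

At $\varrho v$ their average loss is at most $C\delta$.

Choose $\delta$ small and $\Gamma$ large. For large $\varrho$, these events give $F(\varrho v)\ge(1-\kappa/4)n_1$ and $F\le(1-\kappa/2)n_1+C_3n/\varrho$ on $\partial\mathcal C_v$. Increasing $\Gamma$ if necessary, we obtain

$$Q_v(D_v\ge n/\varrho)\ge\tfrac12.\tag{8}$$

From now on $\delta$ and $\Gamma$ are fixed.

*Second moment.* Let $v,v'$ be independent uniform unit vectors, and put $\varsigma=\sqrt{1-\langle v,v'\rangle^2}$. Let $\pi_2$ be the probability that a given row has $|e_i|\le\delta$ for both directions. Bounding the bivariate Gaussian density gives $\pi_2\le\min\{\bar\pi,\bar\pi^2/\varsigma\}$. With (7),

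$$\mathbb E[Y_vY_{v'}\mid v,v']\le\exp\big(Cn(\pi_2-\pi_1^2)_+\big)\le\exp\Big(C_4n\min\Big\{\frac1\varrho,\ \frac{1/\varsigma-1}{\varrho^2}+\frac1{\varrho^4}\Big\}\Big).$$

The density of $\langle v,v'\rangle$ is at most $\sqrt p\,\varsigma^{p-3}$. If the constant in the theorem is large, then $\varrho\log\varrho\ge3C_4\alpha$ and $\varrho^{3/2}\ge2C_4\alpha$. There are two cases.

- If $\varsigma\le\varrho^{-1/2}$, the factor $\varsigma^{p-3}$ absorbs $e^{C_4n/\varrho}$.
- Otherwise $1/\varsigma-1\le\sqrt\varrho\log(1/\varsigma)$, so $\varsigma^{p-3}$ absorbs the term containing $1/\varsigma-1$.

Thus $\mathbb E[Y_vY_{v'}]\le2\sqrt p\,e^{C_4n/\varrho^4}$. Apply Cauchy–Schwarz to the spherical average of $Y_v\mathbf 1\{D_v\ge n/\varrho\}$ and use (8). This gives

$$\mathbb P(D\ge n/\varrho)\ge\frac1{8\sqrt p}\,e^{-C_4n/\varrho^4}.\tag{9}$$

*Concentration.* Changing one row changes $D$ by at most $2$. By McDiarmid's inequality,

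$$\mathbb P\big(|D-\mathbb ED|\ge n/(3\varrho)\big)\le2e^{-n/(18\varrho^2)}.$$

For large $\varrho$ and $n$, this is smaller than the right side of (9). Hence $\mathbb ED\ge2n/(3\varrho)$, and $D>n/(3\varrho)$ with high probability. ∎

**Proof of Theorem 4(b).** We may assume that $r/\alpha$ exceeds a large constant, since otherwise the bound is trivial. Let $v=\theta^0/r$, and let $\xi_i$ be the component of $x_i$ orthogonal to $v$. Put $e_i=\langle\theta^0,x_i\rangle-\epsilon_i$ and $\delta=(\log T)^{-1/2}\le1$.

Let $k_*$ be the first $k\le T$ with $\|\theta^k-\theta^0\|>\delta$, or $T$ if there is none. Let $S$ be the set of indices whose residual lies in $(-t_0,t_0)$ at some step $k<k_*$. For an index set $S'$, write $\mathrm{wt}(S')=\sum_{i\in S'}(1+e_i^2)$.

*The set $S$ has small weight.* Let $\theta^{k,i}$ be the iterates obtained by deleting the $i$-th term of $R_n$, and put

$$G_i=\max\big\{|\langle\theta^{k,i}-\theta^0,\xi_i\rangle|:\ k<T,\ \|\theta^{k,i}-\theta^0\|\le\delta\big\}.$$

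Given the other rows, this is a maximum of at most $T$ absolute values of centered Gaussians with variance at most $1/\log T$. So $\mathbb EG_i^3\le C$. Moreover $G_i$ is independent of $(\langle v,x_i\rangle,\epsilon_i)$.

Since $\psi$ vanishes outside $(-t_0,t_0)$, the two trajectories agree up to and including the first step at which the $i$-th residual enters that interval. Hence $i\in S$ implies $|e_i|\le t_0+G_i+|\langle v,x_i\rangle|$. Using $|\langle v,x_i\rangle|\le(|e_i|+|\epsilon_i|)/r$, we get $|e_i|\le2(t_0+G_i+|\epsilon_i|)$.

Given $(G_i,\epsilon_i)$, the density of $e_i$ is at most $1/r$. Therefore $\mathbb E\,\mathrm{wt}(S)\le Cn/r$. By Markov's inequality, $\mathrm{wt}(S)\le p\delta^2/200$ except with probability $C\alpha\log T/r+o(1)$.

*Sets of small weight can be interpolated.* The family of sets $S'$ with $\mathrm{wt}(S')\le p/200$ is independent of the $\xi_i$. Its expected size is at most

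$$e^{p/200}\,\mathbb E\prod_i\big(1+e^{-1-e_i^2}\big)\le e^{p/200+Cn/r}.$$

By (F2), for each nonempty such set the matrix $(\xi_i)_{i\in S'}$ has least singular value at least $\sqrt p/2$, except with probability $2e^{-p/20}$. With high probability this holds for all of them at once.

On these events there is a point $\theta^\circ$ with zero residual at every $i\in S$ and

$$\|\theta^\circ-\theta^0\|^2\le4\,\mathrm{wt}(S)/p\le\delta^2/50 .$$

*The iterates do not move away from $\theta^\circ$.* For $k<k_*$, let $u_i$ be the residuals at $\theta^k$. Only indices in $S$ contribute to the gradient, and $\psi(u)^2\le\|\psi'\|_\infty\,u\psi(u)$. Hence

$$\langle\nabla R_n(\theta^k),\theta^k-\theta^\circ\rangle=\frac1n\sum_iu_i\psi(u_i)\ge\frac1{L_0}\|\nabla R_n(\theta^k)\|^2 .$$

It follows that $\|\theta^k-\theta^\circ\|$ is nonincreasing up to step $k_*$. Thus $\|\theta^{k_*}-\theta^0\|\le2\|\theta^\circ-\theta^0\|<\delta$, and no exit occurs by step $T$. ∎
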